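# Identifying Deep Gaussian Processes with Four Moments: Isotropic Layers under Decay and Richness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian Processes (DGPs) of different depths and widths can have the same covariance. We show that, for a large nonparametric class, the fourth moment removes this ambiguity. We consider zero-mean DGPs with i.i.d. units in each layer, a first layer with bounded nonzero variogram, and continuous nonconstant isotropic kernels in the later layers. Under a decay condition and a richness condition, the second and fourth moments of the scalar output determine the depth, every width and every kernel, up to rescaling the hidden layers and adding constants to their kernels. In particular they determine the law of the process. The decay condition holds for nonnegative kernels that decay at least polynomially. Richness is automatic for isotropic layers with at least three inputs. It also holds for squared exponential and Matérn ($\nu\ne1/2$) kernels on $\mathbb R^d$ for every $d$, which includes their width-one compositions. No parametric form and no bound on depth or width is assumed, and the order four cannot be lowered.

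## 1 INTRODUCTION

A Gaussian process (GP) is interpretable because its one ingredient, the kernel, is an observable property of its output. A DGP (Damianou and Lawrence, 2013) composes several GPs and gains expressivity, but its ingredients are hidden. To say that a process has three layers, that the second has five units, or that its roughness comes from the first, is meaningful only if these facts can be read from the output.

Lu, Yang, Hao and Shafto (2019) proposed to interpret DGPs through their moments. They computed effective kernels of several compositions and found that these can coincide with the kernels of shallow models. They also showed that the fourth moments of some two-layer models exceed the Gaussian values. Their work suggests the inverse problem: how much of a DGP do these two moments contain?

We prove that they contain the whole model, for zero-mean DGPs that are isotropic after the first layer and satisfy the conditions of Sec. 2. One case covered is that all layers are isotropic with at least three inputs, and the hidden kernels are continuous, nonnegative and polynomially decaying, but otherwise unknown. Another is that the hidden kernels are squared exponential, the input space is $\mathbb R^d$, and the widths are arbitrary. In both cases the competing model may have different kernels, widths and depth.

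The difficulty is that the covariance gives the variogram of the first layer only up to an unknown increasing transformation. We continue the fourth moment analytically to first-layer variances much larger than those the model produces. Along suitable sequences, a ratio of two third derivatives then tends to the reciprocal of the first width, whatever the later layers are. This forces the transformation to be linear. The first layer can then be removed and the argument repeated.

The model and the theorem are stated in Sec. 2. The second and fourth moments are studied in Sec. 3 and Sec. 4, and the large-variance limit is derived in Sec. 5. Sec. 6 proves the theorem, and Sec. 7 discusses interpretation and inference.

### 1.1 Related Works

The closest works are Lu et al. (2019) and Pleiss and Cunningham (2021). Our Eq. (5) is the spectral form of the two-layer calculation of Lu et al., and we use the equality case of their inequality. Pleiss and Cunningham proved that DGP marginals are super-Gaussian. They compared models of different depth and width with matched covariance, and observed that a DGP is Gaussian exactly when its conditional covariance is deterministic. Remark 1 and Lemma 3 are versions of their observations.

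Duvenaud et al. (2014), Dunlop et al. (2018), and Kozdoba and Mannor (2026) study large depth. Like the two works above, they pass from a given architecture to properties of its output.

In the inverse direction, Chen et al. (2023) study identifiability of kernel mixtures in a single GP. Perrin and Meiring (1999) and Anderes and Chatterjee (2009) identify one deterministic invertible warping of an isotropic field. In cosmology, the four-point function is used to recover the spectrum of one weak random warping (Hu, 2001). Fefferman (1994) recovers a generic deterministic neural network by analytic continuation in its input. Our continuation is in the variances of a hidden layer, so the paths need not be smooth. The estimates in Sec. 5 use Hermite expansions as in Breuer and Major (1983). We know of no earlier result that identifies unknown kernels and widths of a DGP of arbitrary depth from moments of fixed order.

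## 2 DGP Overview and Main Result

A DGP of depth $L\ge1$ on a set $\mathcal X$ is a composition of independent layers,
$$f=g_L\circ\cdots\circ g_1,\qquad g_1:\mathcal X\to\mathbb R^{d_1},\quad g_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l},\quad d_L=1 .$$
The coordinates of $g_l$ are i.i.d. zero-mean GPs with kernel $k_l$ and variogram
$$\gamma_l(x,y)=k_l(x,x)+k_l(y,y)-2k_l(x,y).$$
Throughout, $\gamma_1$ is bounded and not identically zero. For $l\ge2$, the kernel $k_l$ is a continuous nonconstant function of $|x-y|$, and we take a jointly measurable version of $g_l$. We also write such kernels and variograms as functions of $x-y$.

Scaling a hidden layer can be undone by changing the next length scale. Translating it has no effect, because the next layer is stationary. We therefore call $f$ and $\tilde f$ *equivalent* if they have the same depth and widths, and there are $c_1,\dots,c_{L-1}>0$ with
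$$\tilde\gamma_1=c_1^2\gamma_1,\qquad \tilde\gamma_l(c_{l-1}x)=c_l^2\gamma_l(x)\ \ (1<l<L),\qquad \tilde k_L(c_{L-1}x)=k_L(x).$$
For $L=1$ we require $\tilde k_1=k_1$. Equivalent DGPs have the same finite-dimensional distributions. The variogram of a stationary layer gives its kernel up to an additive constant. For a nonstationary first layer, the variogram is all that affects the output, and it is what we identify.

**Condition A (decay).** For every $1<l<L$ with $d_{l-1}\ge2$, we have $k_l=b+\sigma^2\rho$, where $b\ge0$ and $\rho$ is a correlation function on $\mathbb R^{d_{l-1}}$ satisfying
$$\rho(x)=O(|x|^{-\epsilon})\text{ for some }\epsilon>0,\qquad \int\rho_-<\infty,\qquad 0<\int\rho\le\infty. \tag{1}$$

Here $\rho_-$ is the negative part. Squared exponential, Matérn, rational quadratic and nonnegative compactly supported kernels satisfy (1). Condition A asks nothing of the first layer, the last layer, or a layer with one input.

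For a variogram $\gamma$, let $\mathcal S\subset\mathbb R^6$ be the set of vectors $(\gamma(x_i,x_j))_{1\le i<j\le4}$, and put $\mathbf 1=(1,\dots,1)$. We call $\gamma$ *rich* if there is $t_0>0$ with the following property. For every neighborhood $U$ of $t_0\mathbf 1$, each real-analytic function on $U$ that vanishes on $\mathcal S\cap U$ vanishes near $t_0\mathbf 1$. In particular, $t_0\mathbf 1\in\overline{\mathcal S}$.

**Condition B (richness).** The variograms $\gamma_1,\dots,\gamma_{L-1}$ are rich.

**Lemma 1.** *The variogram of a kernel $k$ on $\mathcal X\subset\mathbb R^d$ is rich in each of the following cases.*

*(a) $d\ge3$, the set $\mathcal X$ has an interior point, and $k$ is the restriction of a continuous nonconstant isotropic kernel.*

*(b) $k$ is $C^2$ near $(x_0,x_0)$ for an interior point $x_0$, and $\nabla_x\nabla_yk(x_0,x_0)$ has rank at least three.*

*(c) $\mathcal X=\mathbb R^d$ and $k=b+\sigma^2\rho(|x-y|)$, where $\log\rho(r)\sim-\kappa r^\alpha$ as $r\to\infty$, with $\kappa,\alpha>0$ and $\alpha\neq1$.*

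*(d) $\mathcal X=\mathbb R^d$ and $k=b+\sigma^2\rho(|x-y|)$, where $\rho(r)\sim Cr^\beta e^{-\kappa r}$ as $r\to\infty$, with $C,\kappa>0$ and $\beta\ne0$.*

The proof is in Sec. 4.2. Case (c) contains the squared exponential kernel. Case (d) contains the Matérn kernels with $\nu\ne1/2$, for which $\beta=\nu-1/2$.

**Theorem 1.** *Let $f$ and $\tilde f$ be DGPs on $\mathcal X$ that satisfy Condition A, and let $f$ satisfy Condition B. Suppose that for all $x_1,\dots,x_4\in\mathcal X$,*
$$\mathbb E[f(x_1)f(x_2)]=\mathbb E[\tilde f(x_1)\tilde f(x_2)],\qquad \mathbb E\prod_{i=1}^4f(x_i)=\mathbb E\prod_{i=1}^4\tilde f(x_i).$$
*Then $f$ and $\tilde f$ are equivalent.*

## 3 Second Moment of DGP

A *stack* on $\mathbb R^w$ is a DGP on $\mathbb R^w$ whose first kernel is also continuous, nonconstant and isotropic. For $L\ge2$ we write $f=F\circ g_1$, where $F=g_L\circ\cdots\circ g_2$ is a stack and $w=d_1$.

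A stack is stationary and $O(w)$-invariant in law, and each of its values is Gaussian. By induction on depth it is mean-square continuous, so its moment functions are bounded and continuous. Let $\mu$ be the spectral measure of its covariance. Averaging over $g_1$ gives
$$\mathbb E[f(x)f(y)]=\Psi(\gamma_1(x,y)),\qquad \Psi(t)=\int e^{-t|p|^2/2}\mu(dp). \tag{2}$$
Induction with (2) shows that every stack has nonconstant covariance, so $\mu$ is not concentrated at zero. Hence $\Psi$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$. Moreover $\Psi'<0$, and $\Psi'(t)\to0$ as $t\to\infty$.

**Remark 1.** The order four in Theorem 1 cannot be lowered. Odd moments vanish, and $\Psi$ depends only on the image of $\mu$ under $p\mapsto|p|$. Fix any $1\le j<L$ and $w'\ge1$. Change $d_j$ to $w'$, and replace the stack $g_L\circ\cdots\circ g_{j+1}$ by one isotropic GP on $\mathbb R^{w'}$ with the same radial spectral measure. The new model has depth $j+1$ and the same covariance. It satisfies Conditions A and B if the original does.

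## 4 Fourth Moment of DGP

For $\boldsymbol\gamma=(\gamma_{ij})_{1\le i<j\le4}$, put $\gamma_{ii}=0$ and $\Gamma_{ij}=(\gamma_{i4}+\gamma_{j4}-\gamma_{ij})/2$ for $i,j\le3$. Let $\mathcal T$ be the open convex cone on which $\Gamma$ is positive definite. It consists of the squared edge lengths of nondegenerate tetrahedra.

For $\boldsymbol\gamma\in\overline{\mathcal T}$, take centered jointly Gaussian $X_1,\dots,X_4\in\mathbb R^w$, independent of $F$ and i.i.d. across the $w$ coordinates, with $X_i-X_j\sim\mathcal N(0,\gamma_{ij}I)$. Define
$$\Phi(\boldsymbol\gamma)=\mathbb E\prod_{i=1}^4F(X_i).$$
By stationarity this depends only on $\boldsymbol\gamma$, and
$$\mathbb E\prod_{i=1}^4f(x_i)=\Phi\big((\gamma_1(x_i,x_j))_{i<j}\big). \tag{3}$$

**Lemma 2.** *The function $\Phi$ is analytic on $\mathcal T$. For known $w$, the pair $(\Psi,\Phi)$ determines the second and fourth moments of $F$.*

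*Proof.* Let $M(y)=\mathbb E[F(y_1)F(y_2)F(y_3)F(0)]$, and let $W$ be the Gram matrix of $y_1,y_2,y_3$. Then
$$\Phi(\boldsymbol\gamma)=\det(2\pi\Gamma)^{-w/2}\int M(y)\,e^{-\operatorname{tr}(\Gamma^{-1}W)/2}\,dy ,$$
which is analytic because $M$ is bounded.

Suppose two stacks on $\mathbb R^w$ have the same $\Phi$. The image of the measure $(M-\tilde M)e^{-\operatorname{tr}W/2}dy$ under $y\mapsto W$ has vanishing Laplace transform, so it is zero. By $O(w)$-invariance, $M-\tilde M$ is a function of $W$. Integrating it against this image gives $\int(M-\tilde M)^2e^{-\operatorname{tr}W/2}dy=0$, so $M=\tilde M$. Finally, $\Psi$ determines the rotation-invariant measure $\mu$, by uniqueness of Laplace transforms. ∎

### 4.1 Excess over the Gaussian Value

**Lemma 3.** *Let $f$ have depth $L\ge2$. Let $\pi$ be a finitely supported probability measure, or a Gaussian one if $f$ is a stack, and put $T=\int f\,d\pi$. If $\mathbb ET^2<k_L(0)$, then $\mathbb ET^4>3(\mathbb ET^2)^2$.*

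*Proof.* Given $h=g_{L-1}\circ\cdots\circ g_1$, the variable $T$ is centered Gaussian with variance
$$\Sigma=\iint k_L(h(x)-h(y))\,\pi(dx)\pi(dy).$$
Thus $\mathbb ET^4-3(\mathbb ET^2)^2=3\operatorname{Var}\Sigma$. Given the first $L-2$ layers, $h$ is a centered Gaussian element of a separable space $L^2(\pi;\mathbb R^{d_{L-1}})$. It therefore lies in each ball about zero with positive probability. For every $\epsilon>0$ we have $k_L(0)-k_L(x)\le\epsilon+C_\epsilon|x|^2$, so the essential supremum of $\Sigma$ is $k_L(0)$. This exceeds $\mathbb E\Sigma$, so $\Sigma$ is not constant. ∎

Define the excess by summing over the three pairings:
$$\Delta(\boldsymbol\gamma)=\Phi(\boldsymbol\gamma)-\sum_{ij|kl}\Psi(\gamma_{ij})\Psi(\gamma_{kl}).$$
Write $\varphi_s$ for the density of $\mathcal N(0,sI)$. Taking the $X_i$ i.i.d. shows that $\Psi(t)$ and $\Phi(t\mathbf1)$ are the second and fourth moments of $\int F\varphi_{t/2}$. Since $\Psi(t)<\Psi(0)$, Lemma 3 gives
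$$\Delta(t\mathbf 1)>0\quad\text{for all }t>0,\text{ if $F$ has depth at least two.} \tag{4}$$
If $F$ is a single GP, Isserlis' formula and the symmetry of $\mu$ give instead
$$\Delta(\boldsymbol\gamma)=\sum_{ij|kl}\iint e^{-(\gamma_{ij}|p|^2+\gamma_{kl}|q|^2)/2}\,\big[\cosh(c_{ij|kl}\,p\cdot q)-1\big]\,\mu(dp)\mu(dq), \tag{5}$$
where $c_{ij|kl}=(\gamma_{il}+\gamma_{jk}-\gamma_{ik}-\gamma_{jl})/2$. In this case
$$\Delta(\boldsymbol\gamma)=0\iff\gamma_{12}+\gamma_{34}=\gamma_{13}+\gamma_{24}=\gamma_{14}+\gamma_{23}. \tag{6}$$
Increasing $\gamma_{12}$ by $\epsilon$ from the point $t\mathbf1$ makes two of the numbers $c_{ij|kl}$ equal to $\pm\epsilon/2$. The angular average of $(p\cdot q)^2$ is $|p|^2|q|^2/w$, so for a single GP
$$\Delta(t\mathbf 1+\epsilon\mathbf e_{12})=\frac{\Psi'(t)^2}{w}\,\epsilon^2+o(\epsilon^2). \tag{7}$$

### 4.2 Rich Kernels

*Proof of Lemma 1.* (a) Write the variogram as $\gamma(r)$. Since $\sqrt\gamma$ is subadditive, $\gamma$ does not vanish identically on any interval $[0,\delta]$. So there are arbitrarily small $r$ at which $\gamma$ is positive and not locally constant. Put $t_0=\gamma(r)$. Any six lengths close to $r$ are the edges of a tetrahedron in $\mathcal X$. Hence $\mathcal S$ contains $J^6$ for arbitrarily short nondegenerate intervals $J\ni t_0$, which gives richness.

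(b) Let $K=\nabla_x\nabla_yk(x_0,x_0)$. Then $\epsilon^{-2}\gamma(x_0+\epsilon y,x_0+\epsilon z)\to(y-z)^\top K(y-z)$ uniformly on compact sets. For $\boldsymbol\tau$ in a small closed ball about $\mathbf1$, choose points $y_i(\boldsymbol\tau)$ continuously, with squared $K$-distances $\tau_{ij}$. For small $\epsilon$, the map
$$\boldsymbol\tau\mapsto\big(\epsilon^{-2}\gamma(x_0+\epsilon y_i,x_0+\epsilon y_j)\big)_{i<j}$$
is uniformly close to the identity. By Brouwer's theorem its image contains a neighborhood of $\mathbf 1$. Take $t_0=\epsilon^2$.

For (c) and (d), take $t_0=2\sigma^2$. Expand an analytic function near $t_0\mathbf1$ as $\sum_{n\in\mathbb N^6}c_nz^n$, where $z_{ij}=1-\gamma_{ij}/t_0$. Suppose that it vanishes on $\mathcal S$ and that $Z=\{n:c_n\ne0\}$ is nonempty. Use collinear points with consecutive gaps $Ra_1,Ra_2,Ra_3$, and let $R\to\infty$. Then $z_{ij}=\rho(Rr_{ij})$, where $r_{ij}=a_i+\dots+a_{j-1}$. The terms of degree above $N$ sum to $O(\max|z_{ij}|^{N+1})$. For large $N$ this is negligible compared with any fixed monomial, so only finitely many terms need to be compared.

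(c) The six functions $r_{ij}^\alpha$ of $a=(a_1,a_2,a_3)$ are linearly independent. Indeed, applying $\partial_1\partial_3$, then $\partial_1\partial_2$ and $\partial_2\partial_3$, to a linear relation shows that the coefficients of $r_{14}^\alpha,r_{13}^\alpha,r_{24}^\alpha$ vanish. The remaining three functions depend on different variables.

For almost every $a$, the six values are therefore independent over $\mathbb Q$. Then a unique $n\in Z$ minimizes $\sum n_{ij}r_{ij}^\alpha$. Its term dominates the series, a contradiction.

(d) Write $\sum n_{ij}r_{ij}=N(n)\cdot a$ with $N(n)\in\mathbb N^3$. Fix a point $a$ with rationally independent coordinates. The minimizers of $N(n)\cdot a$ in $Z$ form a finite set with a common value of $N(n)$, and this set is the same for all nearby $a$. Let $Z^*$ consist of those minimizers for which $\beta|n|$ is largest. The leading order of the series gives
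$$\sum_{n\in Z^*}c_n\prod_{i<j}r_{ij}^{\beta n_{ij}}=0$$
on an open set of $a$.

Differences of elements of $Z^*$ lie in the plane $\{N(n)=0,\ \sum n_{ij}=0\}$. This plane is spanned by the exponent vectors of
$$Q_1=\frac{r_{13}r_{34}}{r_{12}r_{24}}=\frac yx,\qquad Q_2=\frac{r_{14}r_{23}}{r_{13}r_{24}}=1-xy,\qquad x=\frac{a_1}{a_1+a_2},\quad y=\frac{a_3}{a_2+a_3}.$$
The pair $(Q_1,Q_2)$ ranges over an open set. Dividing by one monomial, we obtain a nontrivial linear relation among distinct real powers $Q_1^iQ_2^j$ on that set. This is impossible. ∎

## 5 Fourth Moment at Large Hidden Variance

### 5.1 Two Distant Pairs

**Lemma 4.** *For a stack $F$ and $a>0$, the field $|\nabla(F*\varphi_a)|^2$ is not almost surely constant in space.*

*Proof.* Put $F_a=F*\varphi_a$, and take an even integer $n>w+1$. The variable $Y=\int F(y)^n(1+|y|)^{-w-1}dy$ has finite mean. Jensen's inequality gives $F_a(x)^n\le CY(1+|x|)^{w+1}$, so $F_a(x)=o(|x|)$ almost surely.

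For each $\epsilon>0$, the smooth function $F_a(x)-\epsilon\sqrt{1+|x|^2}$ therefore has a maximum, and there $|\nabla F_a|\le\epsilon$. If $|\nabla F_a|$ is constant, it must be zero. But $\mathbb E|\nabla F_a|^2=\int|p|^2e^{-a|p|^2}\mu(dp)>0$. ∎

Write $\Phi(u,v,t,t')$ for the value of $\Phi$ at
$$\gamma_{13}=\gamma_{14}=u,\qquad\gamma_{23}=\gamma_{24}=v,\qquad\gamma_{12}=t,\qquad\gamma_{34}=t'.$$
Let $\mathcal Q$ be the connected set of such points with $u=v\ge t=t'>0$. They are realized by $X_i=\xi_i+1_{\{i\le2\}}\sqrt{u-t}\,\zeta$, with independent $\xi_i\sim\mathcal N(0,\frac t2I)$ and $\zeta\sim\mathcal N(0,I)$. In particular $\mathcal Q\subset\mathcal T$.

Differentiating a Gaussian density in the covariance of $X_i$ and $X_j$ is the same as applying $\nabla_i\cdot\nabla_j$ to it (Price, 1958). Thus $\partial/\partial\gamma_{ij}$ acts on the density as $-\frac12\nabla_i\cdot\nabla_j$. Put $V=|\nabla(F*\varphi_{t/2})|^2$. Integrating out the $\xi_i$ gives
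$$\partial_t\partial_{t'}\Phi(u,u,t,t)=\tfrac14\mathbb E\big[V(\sqrt{u-t}\,\zeta)V(0)\big]=\tfrac14\int e^{-(u-t)|p|^2/2}\nu_t(dp),$$
where $\nu_t$ is the spectral measure of $x\mapsto\mathbb E[V(x)V(0)]$. By Lemma 4, $\nu_t$ is not concentrated at zero.

For $u>t$ define
$$A_t(u)=\partial_t\partial_{t'}\Phi(u,u,t,t)-\tfrac14\nu_t(\{0\}),\qquad B_t(u)=\partial_u\partial_v\partial_{t'}\Phi(u,u,t,t).$$
The function $A_t$ is positive and convex, tends to zero, and has $A_t'<0$. We can therefore define
$$R_t(u)=-B_t(u)/A_t'(u).$$

### 5.2 Reading the Width

**Lemma 5.** *If $w=1$, then $R_t(u)=1$ for every stack.*

*Let $w\ge2$, let $F$ have depth at least two, and let its first kernel be $b+\sigma^2\rho$ with $\rho$ satisfying (1). Put $I(u)=\int\rho\,\varphi_u$. Then for all $t$ outside a countable set, as $u\to\infty$,*
$$A_t(u)\asymp I(u),\qquad B_t(u)+\frac1wA_t'(u)=o\!\left(\frac{I(u)}u\right). \tag{8}$$

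*Proof.* **Step 1: a differential identity.** Put
$$S(m,y)=F(m+y/2)F(m-y/2),\qquad M(m,y,z)=\mathbb E[S(m,y)S(0,z)].$$
Let $q_{s,c,t}(m,y)$ be the centered Gaussian density with covariance $\left(\begin{smallmatrix}s&c\\c&t\end{smallmatrix}\right)$ in each coordinate. Then $\Phi(u,v,t,t')=H(s,c,t,t')$, where
$$H=\int M\,q_{s,c,t}(m,y)\,\varphi_{t'}(z)\,dm\,dy\,dz,\qquad s=\frac{u+v}2-\frac{t+t'}4,\quad c=\frac{u-v}2 .$$
At $c=0$, $t'=t$ and $s=u-t/2$, the chain rule gives
$$A_t'=\partial_s(\partial_t-\tfrac14\partial_s)(\partial_{t'}-\tfrac14\partial_s)H,\qquad B_t=\tfrac14(\partial_s^2-\partial_c^2)(\partial_{t'}-\tfrac14\partial_s)H .$$
Consequently
$$B_t+\tfrac1wA_t'=-\tfrac14(\partial_{t'}-\tfrac14\partial_s)\Big[\partial_c^2-\tfrac4w\partial_s\partial_t-(1-\tfrac1w)\partial_s^2\Big]H. \tag{9}$$
Let $\nabla_0^2$ denote the trace-free part of the Hessian. The heat equation and the identity $\partial_cq=\nabla_m\cdot\nabla_yq$ give
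$$\big(\partial_c^2-\tfrac4w\partial_s\partial_t\big)q\,\big|_{c=0}=\big\langle\nabla_0^2\varphi_s(m),\nabla_0^2\varphi_t(y)\big\rangle. \tag{10}$$
For $w=1$ the right side of (9) vanishes, which proves the first claim. From now on $w\ge2$, $t$ is fixed, and $s\ge1$.

**Step 2: Hermite decomposition.** Passing to an equivalent model, write $F=G\circ g$, where $G$ is a stack and $g$ has kernel $\rho$. Conditionally on $G$, split $S(m,y)$ into its Wiener chaos components in $g$ of orders $0$, $1$, and at least $2$. By orthogonality,
$$M=M_0(y,z)+M_1+M_2 .$$
For standard Gaussian vectors $X,X'$ with correlation $r$ in each coordinate, put
$$\alpha(r)=\frac{\mathbb E[X\,G(X)G(X')\mid G]}{1+r}.$$
By symmetry, the first-order component of $S(m,y)$ is $\alpha(\rho(y))\cdot[g(m+y/2)+g(m-y/2)]$. Hence
$$M_1=\kappa(y,z)\sum_{\pm,\pm}\rho(m\pm y/2\pm z/2),\qquad\kappa(y,z)=\mathbb E[\alpha(\rho(y))\cdot\alpha(\rho(z))].$$

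If $|\rho(y)|=1$, then $|\rho(ny)|=1$ for all integers $n$. Since $\rho$ decays, $|\rho(y)|<1$ for $y\ne0$, and $\inf\rho>-1$. So $y\mapsto\alpha(\rho(y))$ is bounded and continuous in mean square, and $\kappa$ is bounded. The spectral representation and isotropy give $1-\rho(y)\ge c_0|y|^2$ near zero. Thus
$$\eta(y):=(1-|\rho(y)|)^{-1/2}\le C(1+|y|^{-1}).$$
Because $w\ge2$, the function $\eta$ is integrable against polynomials times Gaussian densities.

Let $\tau$ be the largest canonical correlation between the Gaussian pairs $(g(m\pm y/2))$ and $(g(\pm z/2))$. Components of order at least two have correlation at most $\tau^2$, as one sees by expanding in Hermite polynomials of canonical coordinates (see Janson, 1997). Therefore
$$|M_2|\le C\tau^2,\qquad\tau\le\min\Big\{1,\ \eta(y)\eta(z)\sum_{\pm,\pm}|\rho(m\pm y/2\pm z/2)|\Big\}. \tag{11}$$

**Step 3: basic bounds.** The function $P_s=\rho*\varphi_s$ is positive definite, and $I(s)=P_s(0)$ is positive and decreasing. By (1) and monotone convergence, $(2\pi s)^{w/2}I(s)\to\int\rho>0$. Thus $s^{-w/2}\le CI(s)$. Writing $|\rho|=\rho+2\rho_-$, we obtain
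$$\sup_x\int|\rho(m+x)|\,\varphi_{2s}(m)\,dm\le I(2s)+Cs^{-w/2}\le CI(s). \tag{12}$$
Since $\varphi_{s/2}\le2^w\varphi_{2s}$, it follows that $I(s/2)\le CI(s)$. In particular $I(s)\asymp I(u)$. The spectral representation of $P_s$ then gives, for $j\le3$,
$$\sup|\nabla^jP_s|\le Cs^{-j/2}I(s/2)\le Cs^{-j/2}I(s). \tag{13}$$
By (11) and (12),
$$\int(|M_1|+|M_2|)\,\varphi_{2s}(m)\,dm\le C\eta(y)\eta(z)I(s). \tag{14}$$
We also have $|\partial_s^j\varphi_s|\le Cs^{-j}\varphi_{2s}$ and $|\partial_s^j\nabla_0^2\varphi_s|\le Cs^{-j-1}\varphi_{2s}$ for $j\le3$.

The contribution of $M_0$ to $H$ depends only on $(t,t')$. It drops out of (9), and it supplies exactly the limit subtracted in the definition of $A_t$. Put $\psi_t=\partial_t\varphi_t$. From (9), (10) and (14),
$$B_t+\tfrac1wA_t'=-\tfrac14\int(M_1+M_2)\,\langle\nabla_0^2\varphi_s(m),\nabla_0^2\varphi_t(y)\rangle\,\psi_t(z)+O(I(s)/s^2), \tag{15}$$
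$$A_t=\int(M_1+M_2)\,\varphi_s(m)\psi_t(y)\psi_t(z)+O(I(s)/s). \tag{16}$$

**Step 4: the integral in (15) is $o(I(s)/s)$.** For $M_1$, integration in $m$ produces the matrices $\nabla_0^2P_s(\pm y/2\pm z/2)$. By isotropy $\nabla_0^2P_s(0)=0$. So by (13) they are $O((|y|+|z|)s^{-3/2}I(s))$, which suffices.

For $M_2$, fix $y,z\ne0$ and $K>0$. We have $|\nabla_0^2\varphi_s(m)|\le s^{-2}|m|^2\varphi_s(m)$. Splitting the integral at $|m|=K$, and using (11) and (12), gives
$$\int|M_2|\,|\nabla_0^2\varphi_s|\,dm\le C_Ks^{-2-w/2}+C\eta(y)\eta(z)\,\frac{I(s)}s\,\sup_{|m|>K}\tau .$$
The first term is $O(I(s)/s^2)$, and the supremum tends to zero as $K\to\infty$. The left side is thus $o(I(s)/s)$ for fixed $y,z$. By (14) it is at most $C\eta(y)\eta(z)I(s)/s$. Dominated convergence proves the second part of (8).

**Step 5: the size of $A_t$.** Eqs. (14) and (16) give $A_t\le CI(s)$. The function $m\mapsto\iint M_2\,\psi_t(y)\psi_t(z)\,dy\,dz$ is the covariance of a stationary field, namely the part of $\int S(m,y)\psi_t(y)dy$ of order at least two. Its integral against $\varphi_s$ is therefore nonnegative.

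By (13) with $j=1$, the contribution of $M_1$ to (16) is $(4\beta(t)+o(1))I(s)$, where
$$\beta(t)=\iint\kappa(y,z)\psi_t(y)\psi_t(z)\,dy\,dz=\mathbb E\Big|\partial_t\!\int\alpha(\rho(y))\varphi_t(y)\,dy\Big|^2 .$$
The function $\beta$ is analytic on $(0,\infty)$. It remains to show that it is not identically zero.

**Step 6: nondegeneracy.** Suppose $\beta\equiv0$. Then $\int\alpha(\rho(y))\varphi_t(y)dy$ does not depend on $t$. By uniqueness of Laplace transforms, the radial function $\alpha(\rho(y))$, with values in $L^2$, is constant.

Now $\rho$ takes every value in $(0,1)$. For almost every $G$, Mehler's formula shows that $\alpha$ is analytic on $(-1,1)$. Comparing its values at rational $r\in(0,1)$, we get $\alpha'(0)=0$ almost surely. The first two terms of Mehler's formula give
$$\alpha'(0)=\mathbb E[(XX^\top-I)G(X)\mid G]\;\mathbb E[XG(X)\mid G]=\tfrac12\nabla\big|\nabla(G*\varphi_1)\big|^2(0),$$
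where $I$ is here the identity matrix. By stationarity and smoothness, $|\nabla(G*\varphi_1)|^2$ is almost surely constant in space. This contradicts Lemma 4. ∎

## 6 Identifying DGP with Moments

### 6.1 Rigidity of the First Layer

For a function $\theta$ of one variable, $\theta\boldsymbol\gamma$ denotes its entrywise application.

**Lemma 6.** *Let $F$ and $\tilde F$ be stacks on $\mathbb R^w$ and $\mathbb R^{\tilde w}$, obtained by removing the first layer from DGPs that satisfy Condition A. Let $\theta:(0,\infty)\to(0,\infty)$ be analytic, with $\theta'>0$ and $\theta(0+)=0$. Suppose that $\Psi=\tilde\Psi\circ\theta$, and that $\Phi(\boldsymbol\gamma)=\tilde\Phi(\theta\boldsymbol\gamma)$ near $\mathcal Q$. Then $\theta$ is linear and $w=\tilde w$.*

*Proof.* We have $\Delta(\boldsymbol\gamma)=\tilde\Delta(\theta\boldsymbol\gamma)$ near each point $t\mathbf1$. By (4) and (6), either both stacks are single GPs or both have depth at least two.

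*Both are single GPs.* Take $\gamma_{12}=t+\epsilon$, $\gamma_{34}=t-\epsilon$, and the other entries equal to $t$. Eq. (6) gives $\theta(t+\epsilon)+\theta(t-\epsilon)=2\theta(t)$ for small $\epsilon$. Hence $\theta''=0$ and $\theta$ is linear. Since $\Psi'(t)=\theta'(t)\tilde\Psi'(\theta t)$, Eq. (7) gives $w=\tilde w$.

*Both have depth at least two.* The chain rule gives
$$A_t'(u)=\theta'(u)\theta'(t)^2\tilde A'_{\theta t}(\theta u),\qquad B_t(u)=\theta'(u)^2\theta'(t)\tilde B_{\theta t}(\theta u),$$
and therefore
$$R_t(u)=\frac{\theta'(u)}{\theta'(t)}\,\tilde R_{\theta t}(\theta u). \tag{17}$$
Choose $t_1,t_2$ so that neither $t_i$ nor $\theta t_i$ lies in the respective exceptional set of Lemma 5.

We first find a sequence along which both $R_{t_i}$ tend to $1/w$. Fix a small $\delta>0$. For large $n$, define the increasing sequence $u_n\to\infty$ by $A_{t_1}(u_n)=\delta^n$. If $w=1$, then $R_{t_i}=1$ already.

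If $w\ge2$, then (1) gives $I(u)=O(u^{-\epsilon'})$ for some $\epsilon'>0$. By (8), $u_n$ grows at most exponentially. So for some $\lambda$ we have $u_{n+1}\le\lambda u_n$ for infinitely many $n$. Since $A_{t_2}\asymp A_{t_1}$, we can choose $\delta$ so small that $A_{t_i}(u_{n+1})\le\frac12A_{t_i}(u_n)$ for $i=1,2$ and all large $n$. Along the subsequence, convexity gives
$$-A_{t_i}'(u_n)\ge\frac{A_{t_i}(u_n)}{2\lambda u_n}.$$
Together with (8), this gives $R_{t_i}(u_n)\to1/w$.

Next, $\theta$ is unbounded. Otherwise it has a finite limit $\theta_\infty>\theta t_1$. Then $\theta'(u)=\Psi'(u)/\tilde\Psi'(\theta u)\to0$, while $\tilde R_{\theta t_1}(\theta u)$ has a finite limit. Eq. (17) would give $R_{t_1}(u)\to0$, a contradiction.

It follows that $A_{t_1}(u)=\theta'(t_1)^2\tilde A_{\theta t_1}(\theta u)$. Hence the argument above also applies to $\tilde F$ with the sequence $\tilde u_n=\theta u_n$, for $\delta$ small enough for both stacks.

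One subsequence serves both stacks. This is clear if $w=1$ or $\tilde w=1$. Otherwise $u_n\tilde u_n$ grows at most exponentially, so the product $(u_{n+1}/u_n)(\tilde u_{n+1}/\tilde u_n)$ is bounded along a subsequence. Both factors are at least one, so both are bounded there.

Along this subsequence, (17) gives
$$\theta'(u_n)\to\frac{\tilde w}{w}\,\theta'(t_i),\qquad i=1,2. \tag{18}$$
Thus $\theta'(t_1)=\theta'(t_2)$. The points $t_1,t_2$ were arbitrary outside a countable set, so $\theta'$ is constant. Eq. (18) then gives $w=\tilde w$. ∎

### 6.2 Recursive Removal of Layers

*Proof of Theorem 1.* We use induction on $L$.

A DGP of depth at least two has a nonzero fourth cumulant. To see this, apply Lemma 3 with $\pi=(\delta_x+\delta_y)/2$, where $\gamma_1(x,y)>0$. Hence $L=1$ if and only if $\tilde L=1$, and in that case the kernels agree.

Let $L,\tilde L\ge2$, and write $f=F\circ g_1$ and $\tilde f=\tilde F\circ\tilde g_1$. By (2),
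$$\Psi(\gamma_1(x,y))=\tilde\Psi(\tilde\gamma_1(x,y)),\qquad\Psi(0)=\tilde\Psi(0).$$
The map $\theta=\tilde\Psi^{-1}\circ\Psi$ is an increasing analytic diffeomorphism between maximal intervals $(0,a)$ and $(0,\tilde a)$. At least one of $a,\tilde a$ is infinite.

Let $t_0$ be given by the richness of $\gamma_1$. It is a limit of values of $\gamma_1$. Since $\tilde\gamma_1$ is bounded, $\Psi(t_0)$ is a value of $\tilde\Psi$, so $t_0<a$. By (3), the identity
$$\Phi(\boldsymbol\gamma)=\tilde\Phi(\theta\boldsymbol\gamma) \tag{19}$$
holds at the points of $\mathcal S$ near $t_0\mathbf 1$. By Lemma 2 and richness, it holds in a full neighborhood of $t_0\mathbf 1$.

This local identity is symmetric in the two models, so in applying Lemma 6 we may assume $a=\infty$. Both sides of (19) are analytic on the open set $\{\boldsymbol\gamma\in\mathcal T:\theta\boldsymbol\gamma\in\mathcal T\}$. Because $\theta$ is increasing, $\theta\mathcal Q\subset\mathcal Q$, so this set contains $\mathcal Q$. Since $\mathcal Q$ is connected and contains $t_0\mathbf1$, Eq. (19) holds near $\mathcal Q$.

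Lemma 6 now gives $d_1=\tilde d_1$ and $\theta(t)=c_1^2t$ for some $c_1>0$. In particular $\tilde\gamma_1=c_1^2\gamma_1$.

Replace $\tilde g_1$ by $\tilde g_1/c_1$ and $\tilde F$ by $\tilde F(c_1\,\cdot)$. This gives an equivalent model that still satisfies Condition A. Now $\Psi=\tilde\Psi$, and $\Phi=\tilde\Phi$ on an open subset of $\mathcal T$, hence on all of $\mathcal T$. By Lemma 2, $F$ and $\tilde F$ have the same second and fourth moments.

Both are DGPs on $\mathbb R^{d_1}$ that satisfy Condition A, and $F$ has depth $L-1$ and satisfies Condition B. By induction they are equivalent, and therefore so are $f$ and $\tilde f$. ∎

## 7 Interpretation of Identified DGP

In the bracket notation of Lu et al. (2019), Theorem 1 covers SE[SE[$\cdots$]] and SC[SE[$\cdots$SE]] at every depth, with scalar hidden layers and inputs in $\mathbb R^d$. On a bounded open domain of dimension at least three, Lemma 1(b) adds SE[Lin], SC[Lin], SE[Lin+SE] and SE[NuN]. No inequivalent DGP that satisfies Condition A shares the second and fourth moments of any of these models.

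Three consequences hold for all models that satisfy Conditions A and B. First, a law has only one description as a sequence of layers, up to equivalence, so the position of a kernel in a heterogeneous composition is observable. Second, all higher moments are determined by the second and fourth. Third, in cases (a) and (b) of Lemma 1, the moments on an arbitrarily small ball of inputs (around $x_0$ in case (b)) determine the depth, the widths and all layers after the first.

There is also a consequence for inference from sparse replicated data. Let $\mathcal X\subset\mathbb R^d$ be a Borel set. A *record* consists of four i.i.d. sites, drawn from a fixed law with full support in $\mathcal X$, together with the values there of a fresh copy of $f$ plus i.i.d. centered Gaussian noise of fixed variance.

**Corollary 1.** *Let a standard Borel space measurably index pairwise inequivalent DGPs that have continuous first kernels and satisfy Conditions A and B. Depths and widths may be unbounded. For any prior on this space and prior-almost every true model, the posterior probability of the true depth and widths tends to one almost surely as the number of independent records grows.*

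*Proof.* Conditionally on the sites, the products of two and of four distinct observations have the moments of $f$ as their means. These moments are continuous in the sites, so the law of a record determines them everywhere. By Theorem 1 it determines the index.

Doob's theorem (Doob, 1949; Miller, 2018) applies to any measurable, identifiable i.i.d. model on standard Borel spaces. It states that the posterior mean of an integrable function of the parameter converges almost surely to its true value, for prior-almost every parameter. Apply it to the indicators of the countably many choices of depth and widths. ∎

## 8 CONCLUSIONS

For zero-mean DGPs that are isotropic after the first layer and satisfy Conditions A and B, the second and fourth moments determine the model up to equivalence. The effective kernel alone leaves the depth and widths undetermined. The excess fourth moment, which Lu et al. used to detect heavy tails, carries all the missing information.

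Several cases remain open. For hidden layers with one or two inputs we have verified Condition B only for the tails in Lemma 1(c) and (d). Periodic and rational quadratic hidden kernels in those dimensions are not covered. We do not know whether Condition A is necessary, and we have not treated nonzero mean functions or anisotropic inner layers. Finally, the proof uses analytic continuation and gives no rate of estimation.
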